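# OPTIMAL SIDELOBE LEVELS IN THE $L_\infty$ NORM FOR LINE ARRAYS WITH RANDOMLY FAILED ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $N$ elements of an equispaced line array fails independently with probability $q$. The survivors are given the complex weights that minimize the largest sidelobe, subject only to unit response in the look direction. The main lobe occupies a fraction $\beta$ of the period. For all fixed $\beta,q\in(0,1)$ we find the asymptotic size of the optimal level, in probability as $N\to\infty$. For $\beta>q$ it decays exponentially at an explicit rate. At $\beta=q$ its logarithm has order $-\sqrt N$. For $\beta_*(q)\le\beta<q$ it is $N^{-1/\kappa+o(1)}$, where $\kappa$ solves an explicit equation. Below the explicit threshold $\beta_*(q)$ it has order $N^{-1/2}$. For $\beta<q$, the same $\kappa$ gives the power-law exponent of the smallest singular value of a Fourier matrix with $\beta N$ consecutive columns and rows kept with probability $q$.

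## I. Introduction

When elements of a sonar or antenna array fail, its sidelobes rise, and one tries to lower them by choosing new weights for the survivors. This is a complex Chebyshev problem. The largest example in Streit's report [1] has this form, with 4 of 49 elements missing. An algorithm finds the best weights for one damaged array, but it does not predict how much of the loss can be recovered. We answer that question for long arrays with independent failures.

Fix $0<\beta<1$ and write $e_k(\theta)=e^{ik\theta}$. A *pattern on* a finite set $\Lambda\subset\mathbb Z$ is a sum $P=\sum_{k\in\Lambda}w_ke_k$ with complex *weights* $w_k$. The sidelobe region is $S=\{\pi\beta\le|\theta|\le\pi\}$, and $\|P\|=\max_S|P|$.

**Problem.** Find
$$\varepsilon(\Lambda)=\min\{\|P\| : P\text{ is a pattern on }\Lambda,\ P(0)=1\}.\tag{1}$$

For the intact array, Dolph's solution [4] gives
$$\varepsilon(\{1,\dots,N\})=1/\cosh\big((N-1)\gamma(\beta)\big),\qquad \gamma(\beta)=\operatorname{arccosh}\sec(\pi\beta/2).\tag{2}$$

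Now fix $0<q<1$ and put $p=1-q$. Each integer belongs to the failed set $F$ independently with probability $q$. Let $\Lambda=\{1,\dots,N\}\setminus F$ and $\varepsilon_N=\varepsilon(\Lambda)$. For $\beta<q$, define $\kappa=\kappa(\beta)>0$ by
$$\frac2\pi\int_0^\infty\frac{q}{q+pe^{\kappa t}}\,\frac{dt}{\cosh t}=\beta.\tag{3}$$
The left side falls strictly from $q$ to $0$ as $\kappa$ increases, so $\kappa(\beta)$ is well defined, continuous and decreasing. It equals 2 at
$$\beta_*=\frac{4\sqrt{pq}\,\arctan\sqrt{q/p}-\pi q}{\pi(p-q)},\tag{4}$$
which is read as $1/2-1/\pi$ when $q=1/2$. We write $X_N=O_{\mathbb P}(a_N)$ if $X_N/a_N$ is tight, and $X_N\asymp a_N$ if $a_N/X_N$ is tight as well.

**Theorem 1.** *Fix $\beta,q\in(0,1)$ and let $N\to\infty$.*

*(a) If $\beta>q$, then $N^{-1}\log(1/\varepsilon_N)\to p\,\gamma\big((\beta-q)/p\big)$ in probability.*

*(b) If $\beta=q$, then $\log(1/\varepsilon_N)\asymp\sqrt N$.*

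*(c) If $\beta_*\le\beta<q$, then $\log(1/\varepsilon_N)/\log N\to1/\kappa$ in probability.*

*(d) If $\beta<\beta_*$, then $\varepsilon_N\asymp N^{-1/2}$.*

In case (a), the damaged array has the exponential rate of an intact array with $pN$ elements and main lobe fraction $(\beta-q)/p$. In case (d), optimization gains only a factor of order $\sqrt{\log N}$ over the familiar level for equal weights. In case (c), the exponent is approached by stretches of $O(\log N)$ elements with unusually few failures. It varies continuously from $1/2$ to $\infty$.

The same rare stretches control the conditioning of trigonometric least squares with a fixed oversampling ratio.

**Theorem 2.** *Fix $0<\beta<q<1$. From the unitary Fourier matrix of order $N$, take $\lfloor\beta N\rfloor$ consecutive columns and keep each row independently with probability $q$. The smallest singular value $s_N$ satisfies $\log(1/s_N)/\log N\to1/\kappa$ in probability.*

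Section II bounds band-limited functions that are small on $F$. Its main step is a sharp inequality for Green functions, which identifies the most favorable arrangement of failures. Section III constructs weights. Section IV proves Theorems 1 and 2. Constants $C,c>0$ may depend on the fixed parameters and may change from line to line.

Problem (1) is treated numerically in [1], [2], [3], and random arrays with preassigned weights go back to Lo [5]. The line $\beta=q$ is the critical density of sampling theory [6]. Random sampling of trigonometric polynomials is studied in [10]. An upper bound of the form $e^{-c\sqrt N}$ for square random Vandermonde matrices is given in [11], and contiguous Fourier submatrices are treated in [12]. We know of no earlier determination of the rate in (a), the exponent $\kappa$, or the threshold $\beta_*$.

Several of our methods are borrowed. Potentials with constrained density come from Rakhmanov [7] and Dragnev and Saff [8], and the superposition in Theorem 7 follows the idea of [9]. Subordination is a standard source of sharp inequalities for conjugate functions [14]. We also use Maurey's empirical method [15] and the Margulis–Russo count of pivotal elements. Rare stretches produce a similarly varying exponent for random walks in a random environment [13].

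## II. Functions that are small on the failed set

An entire function has *band* $\beta$ if its exponential type is at most $\pi\beta$. If such a function is bounded by 1 on $\mathbb R$, then it is bounded by $e^{\pi\beta|\operatorname{Im}z|}$ in the plane, and its derivative is bounded by $\pi\beta$ on $\mathbb R$. We localize with the function of band $\delta$
$$m_{\delta,n}(x)=\Big(\frac{\sin(\pi\delta x/n)}{\pi\delta x/n}\Big)^n,\qquad |m_{\delta,n}(x)|\le\min\Big\{1,\Big(\frac n{\pi\delta|x|}\Big)^n\Big\}.\tag{5}$$
Its modulus is at most $e^{-2n}$ for $|x|\ge Rn$, where $R=e^2/(\pi\delta)$.

For a set or multiset $Z$ of integers, $\chi_Z$ denotes the step function equal to the multiplicity of $j$ on the *cell* $[j-\frac12,j+\frac12)$. We put $V_\sigma(x)=\int\log|x-t|\,\sigma(t)\,dt$.

Let $K\subset\mathbb R$ consist of two opposite closed half-lines and finitely many nondegenerate closed intervals, and let $a\in\mathbb R\setminus K$. By a *Green function with pole $a$* we mean the Green function $G$ of such a domain $\mathbb C\setminus K$, extended by zero to $K$. Let $\omega$ be harmonic measure at $a$. It is a probability measure on $K$ with density $O(t^{-2})$ at infinity, and (see [16] for the potential theory)
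$$G(z)=\int\log|z-t|\,d\omega(t)-\log|z-a|.\tag{6}$$
Hence, for bounded $\sigma$ with $\sigma(x)=O(x^{-2})$,
$$\int G\sigma\,dx=\int V_\sigma\,d\omega-V_\sigma(a).\tag{7}$$
For $K=\{|x|\ge1\}$ and $a=0$, the Green function on $(-1,1)$ is $G_0(x)=\operatorname{arccosh}(1/|x|)$, and $\int G_0=\pi$.

If $U\le\pi\beta|\operatorname{Im}z|$ is subharmonic in the plane with Riesz measure $\mu_U$, then
$$U(a)\le\sup_KU+\beta\int G\,dx-\int G\,d\mu_U.\tag{8}$$
To see this, subtract from $U$ both $\pi\beta|\operatorname{Im}z|$ and the Green potential of $\beta\,dx$. The result is subharmonic and bounded above on $\mathbb C\setminus K$, with Riesz measure $\mu_U$. The Poisson–Jensen inequality then gives (8).

**Theorem 3.** *Let $g$ have band $\beta<1$, with $|g|\le1$ on $\mathbb R$. Let $J$ be a bounded interval, $a\in J$, $h>0$, $L\ge\max\{2,h,|J|\}$ and $|g(a)|\ge1/L$. Suppose that $|g|\le e^{-h}$ on $\mathbb R\setminus J$ and on a set $Z\subset\mathbb Z$. Then some Green function $G$ with pole $a$, vanishing at real points at distance at least 1 from $J$, satisfies*
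$$h\le\int G\,(\beta-\chi_Z)\,dx+C\log L.$$

*Proof.* If $h\le10+\log2L$, take $K=\{|x-a|\ge1\}$. Otherwise put $\eta=1/(2\pi L)$.

For $j\in Z\cap J$, choose a zero $\zeta_j$ of $g$ in the disc $|z-j|<\frac12$ if there is one. If there is none, call $j$ *empty* and put $\zeta_j=j$. In that case $\pi/2-\log|g|$ is positive and harmonic in the disc. Harnack's inequality gives $\log|g|\le10-h$ on $[j-2\eta,j+2\eta]$.

Let $K$ consist of the intervals $[j-\eta,j+\eta]$ for empty $j$ and the real points at distance at least 1 from $J$. Let $U(z)$ be the mean of $\log|g|$ over $z+[-\eta,\eta]$. Then $U\le10-h$ on $K$. Since $|g'|\le\pi$, we have $U(a)\ge-\log2L$, so $a\notin K$.

Let $G^\eta$ be the corresponding mean of $G$. It vanishes at empty $j$, and the chosen zeros are distinct. Thus (8) yields
$$h\le10+\log2L+\beta\int G\,dx-\sum_{j\in Z\cap J}G^\eta(\zeta_j).$$

For real $t$, compare the mean of $\log|z-t|$ over $\zeta_j+[-\eta,\eta]$ with its mean over the cell of $j$. They differ by at most $C\log L$ if $|t-j|\le2$, and by at most $C/|t-j|$ otherwise. These differences sum to at most $C\log L$, uniformly in $t$. By (6), each $G^\eta(\zeta_j)$ may therefore be replaced by the integral of $G$ over the cell of $j$, with total error $C\log L$.

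At most four cells with $j\notin J$ meet the support of $G$ on $\mathbb R$. They contribute at most $C\log L$, because $G(x)\le G_0((x-a)/(L+1))$. ∎

Nothing is known about the shape of $K$ in Theorem 3. The next result shows that a single gap centered at the pole is extremal. Put
$$\Phi(s)=\beta s+\log(p+qe^{-s}),\qquad H(r)=r\log\frac rq+(1-r)\log\frac{1-r}p.$$
The function $\Phi$ is convex, $\Phi(0)=0$, and Legendre duality gives
$$H(r)\ge s(\beta-r)-\Phi(s),\quad\text{with equality at }r=\frac q{q+pe^s}.\tag{9}$$

**Theorem 4.** *For every Green function $G$ and every $t>0$,*
$$\int\min(G,t)\,dx\ge\frac2\pi\arctan(\sinh t)\int G\,dx.\tag{10}$$
*If $\beta<q$ and $\kappa=\kappa(\beta)$, then $\int\Phi(\kappa G)\,dx\le0$. Both inequalities are equalities for $G_0$.*

*Proof.* Put $\alpha=\pi\,\omega((-\infty,a))\in(0,\pi)$. In the upper half-plane, with arguments in $(0,\pi)$, define
$$W(z)=\int\log(z-s)\,d\omega(s)-\log(z-a)+i\alpha.$$
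Its real part is $G>0$. Its imaginary part is bounded, with boundary values $\alpha+\pi\omega((x,\infty))$ for $x>a$ and $\alpha-\pi\omega((-\infty,x))$ for $x<a$. Both lie in $[0,\pi]$. So $W$ maps into the half-strip
$$\Sigma=\{\operatorname{Re}w>0,\ 0<\operatorname{Im}w<\pi\},$$
and $W(iy)\to i\alpha$ as $y\to\infty$.

Let $\Psi$ be the bounded harmonic function on $\Sigma$ with boundary values $\min(\operatorname{Re}w,t)$. The latter function is superharmonic, so $\Psi\circ W\le\min(G,t)$. Being bounded and harmonic, $\Psi\circ W$ is then at most the Poisson integral of $\min(G,t)$. Also, $G$ is the Poisson integral of its own boundary values.

If $u$ is the Poisson integral of a compactly supported integrable function, then $\pi y\,u(iy)$ tends to the integral of that function. Therefore
$$\frac{\int\min(G,t)\,dx}{\int G\,dx}\ge\lim_{y\to\infty}\frac{\Psi(W(iy))}{\operatorname{Re}W(iy)}=\partial_n\Psi(i\alpha),$$
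where $\partial_n$ is the inward normal derivative on the short side of $\Sigma$, on which $\Psi=0$.

Map $\Sigma$ to the upper half-plane by $\cosh$. The Poisson formula and an integration by parts give
$$\partial_n\Psi(i\alpha)=\frac{\sin\alpha}\pi\sum_\pm\int_0^\infty\frac{\min(s,t)\sinh s\,ds}{(\cosh s\pm\cos\alpha)^2}=\frac2\pi\int_0^t\frac{\sin\alpha\cosh s\,ds}{\sinh^2s+\sin^2\alpha}=\frac2\pi\arctan\frac{\sinh t}{\sin\alpha}.$$
This proves (10). Equality holds for $G_0$ because $\{G_0>s\}$ has length $2/\cosh s$.

Finally,
$$\Phi(\kappa s)=\kappa\beta s-\kappa^2\int_0^\infty\Phi''(\kappa t)\min(s,t)\,dt.$$
Insert $s=G(x)$, apply (10), and integrate by parts in $t$. The result is
$$\int\Phi(\kappa G)\,dx\le\kappa\Big(\beta-\frac2\pi\int_0^\infty\frac{\beta-\Phi'(\kappa t)}{\cosh t}\,dt\Big)\int G\,dx.$$
Since $\beta-\Phi'(s)=q/(q+pe^s)$, the bracket vanishes by (3). ∎

Fix $A\ge0$. Call a real point $a$ an *$h$-peak* if some $f$ of band $\beta$ satisfies
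$$|f|\le1\text{ on }F,\qquad|f(a)|\ge e^h,\qquad|f(x)|\le|f(a)|(1+|x-a|)^A\text{ on }\mathbb R.$$

**Theorem 5.** *Let $\beta<q$ and $0<\kappa'<\kappa(\beta)$.*

*i. For all large integers $h$ there is an event of probability at most $e^{-\kappa'h}$, determined by $F\cap[-Ch,Ch]$, outside which $[0,1]$ contains no $h$-peak.*

*ii. There are identically distributed variables $X_k$, $k\in\mathbb Z$, with $\mathbb P(X_k>x)\le Cx^{-\kappa'}$, such that $|f(k)|\le X_k\sup_F|f|$ for every $f$ of band $\beta$ that is bounded on $\mathbb R$.*

*Proof.* Choose $\delta>0$ with $\beta_1=\beta+\delta<q$ and $\kappa_1=\kappa(\beta_1)>\kappa'$. Let $a\in[0,1]$ be an $h$-peak with function $f$. Put $m=m_{\delta,h}$ and $M=\sup(1+|x|)^A|m(x)|$. For large $h$, (5) gives $1\le M\le(Ch)^A$, and $(1+|x|)^A|m(x)|\le e^{-h}$ for $|x|\ge Rh$.

Apply Theorem 3 to $f(z)m(z-a)/(Mf(a))$, with $J=[a-Rh,a+Rh]$ and $L$ a fixed power of $h$. It gives
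$$\int G(\beta_1-\chi_F)\,dx\ge h-C\log h.$$

Cover $[-Rh-2,Rh+2]$ by $O(\sqrt h)$ fixed disjoint blocks of $\ell=\lceil\sqrt h\rceil$ cells. Let $r_i$ be the fraction of failures in block $i$, and let $\bar G_i$ be the mean of $G$ there. Replacing $\log|x-t|$ by its block means changes it by at most $C\ell\log h$ in $L^1$ over these blocks, uniformly in $t$. By (6) the same holds for $G$. Hence
$$\sum_i\ell\,\bar G_i(\beta_1-r_i)\ge h-C\sqrt h\log h.$$
Use (9) with $\beta_1$ in place of $\beta$ and $s=\kappa_1\bar G_i$. Jensen's inequality and Theorem 4 give $\sum\ell\,\Phi(\kappa_1\bar G_i)\le0$. Thus
$$\sum_i\ell H(r_i)\ge\kappa_1h-C\sqrt h\log h.\tag{11}$$

The event (11) no longer involves $G$. Each value of the vector $(r_i)$ has probability at most $\exp(-\sum\ell H(r_i))$, and there are $(\ell+1)^{O(\sqrt h)}=e^{o(h)}$ values. This proves (i).

For (ii), take $A=2/\kappa'$. Suppose that $f$ is bounded, $|f|\le1$ on $F$, and $|f(0)|\ge e^h$. Let $a\in[i,i+1]$ maximize $|f(x)|(1+|x|)^{-A}$. Then $a$ is an $h_i$-peak, where $h_i=h+\lfloor A\log\max(1,|i|)\rfloor$. The corresponding translated events from (i) have total probability at most $\sum_ie^{-\kappa'h_i}\le Ce^{-\kappa'h}$. Put $X_0=e^h$ for the least sufficiently large integer $h$ at which none of them occurs, and define $X_k$ by translation. ∎

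## III. Construction of weights

We first measure how far a set of failures is from a prescribed density. For a bounded function $\sigma$ supported in $[-L,L]$, put
$$\Delta_L(\sigma)=\sup_J\Big(\frac L{|J|}\Big)^{1/3}\Big|\int_J\sigma\Big|,\qquad\sigma^\circ=\sigma-\Big(\frac1L\int\sigma\Big)1_{[L,2L]},$$
where $J$ runs over intervals. Clearly $|\int\sigma|\le2\Delta_L(\sigma)$. Also,
$$|\sigma|\le2\ \text{ and }\int|\sigma|\le s\quad\text{imply}\quad\Delta_L(\sigma)\le2s^{2/3}L^{1/3}.\tag{12}$$
In particular, the rounding of endpoints and densities to cells below costs only $O(L^{1/3})$.

**Theorem 6.** *We have $\sup_{\mathbb R}|V_{\sigma^\circ}|\le C\Delta_L(\sigma)$. If integers belong to $Z$ independently, with arbitrary probabilities, and $\sigma$ is the restriction of $\chi_Z-\mathbb E\chi_Z$ to a subinterval of $[-L,L]$, then $\mathbb E\Delta_L(\sigma)\le C\sqrt L$. The constants are absolute.*

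*Proof.* Since $\int\sigma^\circ=0$,
$$V_{\sigma^\circ}(x)=-\int_0^\infty\Big(\int_{x-r}^{x+r}\sigma^\circ\Big)\frac{dr}r.$$
The inner integral has modulus at most $C\Delta_L(\sigma)\min\{1,(r/L)^{1/3}\}$. For $|x|\le4L$ it vanishes when $r>6L$. For $|x|>4L$ it vanishes unless $\big|r-|x|\big|\le2L$. The first claim follows.

In the random case, independence gives $\mathbb E|\int_J\sigma|^8\le C|J|^4$ for every interval $J$. Kolmogorov's continuity theorem bounds the expected Hölder seminorm of $x\mapsto L^{-1/2}\int_0^{Lx}\sigma$ for each exponent below $3/8$. Take the exponent $1/3$. ∎

A *profile* is an even function $\rho:(-1,1)\to[0,1]$, nondecreasing in $|x|$ and not almost everywhere constant. Its *band* is
$$b=\frac1\pi\int_{-1}^1\frac{\rho(x)\,dx}{\sqrt{1-x^2}}.$$

**Theorem 7.** *Every profile extends to a function $\mu$ on $\mathbb R$ with $b\le\mu\le1$ for $|x|>1$, with $\mu-b\le x^{-2}$ for $|x|\ge2$, and with $\int(\mu-b)=0$. The potential $\varphi=V_{\mu-b}$ is even and continuous, decreases strictly on $[0,1]$, and vanishes for $|x|\ge1$. Moreover,*
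$$\varphi(0)=\int_{-1}^1G_0\,(b-\rho)\,dx.\tag{13}$$

*Proof.* The Riesz density of $\pi|\operatorname{Im}\sqrt{z^2-r^2}|$ is $\mu_r(x)=|x|(x^2-r^2)^{-1/2}1_{|x|>r}$. This gives the classical formulas
$$\int(\mu_r-1)=0,\qquad V_{\mu_r-1}(x)=\pi\sqrt{(r^2-x^2)_+}.$$

For $0<d<1$, integrate $\mu_r$ over $r=d\sec\theta$, $0<\theta<\arccos d$, with weight $(2/\pi)\,d\theta$. The substitution $u=|x|\sin\theta$ shows that the result is 0 for $|x|<d$ and 1 for $d<|x|<1$. For $|x|>1$ it is
$$\frac2\pi\arcsin\frac{|x|\sqrt{1-d^2}}{\sqrt{x^2-d^2}}.$$
This is the required extension of the profile $1_{|x|>d}$, whose band is $(2/\pi)\arccos d$. Its potential is a positive mixture of semicircles with radii filling $(d,1)$.

Almost everywhere, a general profile is a constant plus a positive mixture of such steps, so superposition gives its extension. Formula (13) is (7) for $G_0$. ∎

For $\beta>q$ we shall use the *step profile*
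$$\rho=q+p\,1_{|x|>d},\qquad d=\cos\frac{\pi(\beta-q)}{2p}.\tag{14}$$
Its band is $\beta$, and the preceding construction gives
$$\varphi(0)=2pd\,\gamma\Big(\frac{\beta-q}p\Big),\qquad\varphi(x)\ge\pi(\beta-q)\sqrt{d^2-x^2}\quad(|x|\le d).\tag{15}$$

**Theorem 8.** *Let $\rho$ be a profile of band $b\le\beta$, and let $L$ be a large half-integer. Let $Z$ be a multiset of integers in $(-L,L)$, with multiplicities at most 2, such that*
$$\max\{\Delta_L(\chi_Z-\rho(\cdot/L)),\ \log L\}\le D\le bL/2.$$
*Then there is an $f$ of band $b$, real and integrable on $\mathbb R$, whose zeros in $(-L,L)$ are exactly $Z$, with the following properties. The constants depend only on $b$.*

*i. For integers $|k|<L$ outside $Z$, $\log|f(k)|=L\varphi(k/L)+O(D)$.*

*ii. $\sum_{|k|>L}|f(k)|\le1$, and the pattern $P_f=\sum_{|k|<L}f(k)e_k$ has $\|P_f\|\le1$.*

*iii. For each simple $k\in Z$ there is a pattern $R_k$ on the integers of $(-L,L)$, with weight 1 at $k$ and weight 0 on the rest of $Z$, such that $\log\|R_k\|\le-L\varphi(k/L)+O(D)$.*

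*Proof.* Let $\sigma=\chi_Z-\rho(\cdot/L)$ on $[-L,L]$, and put $\nu=\mu(\cdot/L)+\sigma^\circ$. Then $\nu=\chi_Z$ on $(-L,L)$ and $0\le\nu\le2$ almost everywhere. By Theorems 6 and 7,
$$V_{\nu-b}(x)=L\varphi(x/L)+O(D).$$

Put $n=\lceil L^3\rceil$ and $T=(n+\frac12)/b$. Discarding $\nu-b$ outside $[-T,T]$ changes its integral, and its potential on $[-2T,2T]$, by $o(1)$. By rounding the cumulative mass of $\nu$, choose a multiset $Z'$ of half-integers in $L\le|x|\le T$ so that the count of $Z\cup Z'$ in every subinterval of $[-T,T]$ differs from its $\nu$-mass by $O(1)$. Adding or removing $O(1)$ points of $Z'$, arrange that $|Z|+|Z'|=2n-1$. Define
$$f(z)=\prod_{\zeta\in Z\cup Z'}(z-\zeta)\cdot\frac{\sin\pi bz}{\prod_{|j|\le n}(z-j/b)}.$$
This function has band $b$, is $O(x^{-2})$ on $\mathbb R$, and has the stated zeros in $(-L,L)$.

Let $|k|\le2T$ be an integer. The points $\zeta\ne k$ have bounded multiplicity and lie at distance at least $\frac12$ from $k$. Integration by parts gives
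$$\sum_{\zeta\ne k}\log|k-\zeta|=\int_{-T}^T\log|k-t|\,\nu(t)\,dt+O(\log L).$$
In the same way, the logarithm of the modulus of the second factor of $f(k)$ is at most $-b\int_{-T}^T\log|k-t|\,dt+O(\log L)$. Equality holds for $|k|\le T$, because the sine divided by the nearest linear factor then has modulus between two positive constants.

This proves (i). It also gives the same formula for $\log|f'(k)|$ at simple points of $Z$, and the bound $|f(k)|\le e^{O(D)}$ for $L<|k|\le2T$.

For $|k|>2T$, the function $t\mapsto\log|1-t/k|$ has derivative $O(1/T)$ on $[-T,T]$. The counting functions of the two products differ by $O(1+\min\{L,L^2/|t|\})$. Another integration by parts gives $|f(k)|\le Ck^{-2}$. Dividing $f$ by $e^{CD}$ now makes $\sum_{|k|>L}|f(k)|\le1$.

The Fourier transform of $f$ is continuous and vanishes outside $(-\pi b,\pi b)$. By Poisson summation, $\sum_{k\in\mathbb Z}f(k)e_k=0$ on $S$. This proves (ii). The same argument applies to $f(z)/(z-k)$, and dividing its pattern by $f'(k)$ proves (iii). ∎

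A cruder construction tolerates any sufficiently sparse set of failures.

**Theorem 9.** *There is $c>0$, depending only on $\beta$, with the following property. If $J$ consists of $\ell\ge1/c$ consecutive integers and $B\subset J$ has $|B|\le c\ell$, then some pattern $P$ on $J\setminus B$ has nonnegative weights, $P(0)=1$, and $\|P\|\le e^{-c\ell}$.*

*Proof.* Take $J=\{0,\dots,n\}$ and $s=|B|$. Choose weights proportional to $\binom nk\prod_{j\in B}(k-j)^2$. The polynomial $\sum w_kz^k$ arises from $(1+z)^n$ by an operator of order $2s$ in $z\,d/dz$. It therefore equals $((1+z)/2)^{n-2s}Q(z)$ with $\deg Q\le2s$.

Its modulus is at most 1 on the unit circle, so $|Q|\le\sec^{n-2s}(\pi\beta/4)$ on the arc $|\theta|\le\pi\beta/2$. By the Bernstein–Walsh inequality, a polynomial of degree $r$ bounded by 1 on a fixed arc is bounded by $C^r$ on the circle. Hence
$$\|P\|\le C^{2s}\Big(\frac{\cos(\pi\beta/2)}{\cos(\pi\beta/4)}\Big)^{n-2s},$$
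which suffices when $c$ is small. ∎

## IV. Solution of the problem for large $N$

**Lower bounds for $\varepsilon_N$.** Let $P$ be a pattern on $\Lambda$ with $\|P\|\le1$, and put $w_k=0$ off $\Lambda$. The function
$$f(x)=\frac1{2\pi}\int_{-\pi\beta}^{\pi\beta}P(\theta)e^{-ix\theta}\,d\theta$$
has band $\beta$, and Parseval's identity gives
$$\sum_{k\in\mathbb Z}|f(k)-w_k|^2\le1.\tag{16}$$

*Cases (c) and (d).* Let $0<s\le2$ and $s<\kappa(\beta)$. Choose $\delta$ and $\kappa'$ with $s<\kappa'<\kappa(\beta+\delta)$. Theorem 5(ii) for the band $\beta+\delta$, applied to $f(x)m_{\delta,1}(x-k)$, gives
$$|f(k)|^2\le X_k^2\sum_{j\in F}|f(j)|^2\,m_{\delta,1}(j-k)^2.\tag{17}$$
By (16), the sums on the right total at most $C$ as $k$ varies. The Cauchy–Schwarz inequality yields
$$|P(0)|\le\sum_{k=1}^N|w_k|\le\sqrt N+C\Big(\sum_{k=1}^NX_k^2\Big)^{1/2}\le\sqrt N+C\Big(\sum_{k=1}^NX_k^s\Big)^{1/s}.$$
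Since $\mathbb EX_k^s<\infty$, we obtain $1/\varepsilon_N=O_{\mathbb P}(N^{1/s})$. In case (d) take $s=2$. In case (c) let $s$ increase to $\kappa$.

*Cases (a) and (b).* Let $M=|f(a)|=\max_{\mathbb R}|f|$. Then $|P(0)|\le N(M+1)$, and $M\le C^N$ by Bernstein–Walsh. We may assume $M\ge3$.

Put $\delta=1-\beta$ and $n=\lceil\log(NM)\rceil$. A square integrable function $g$ of band 1 satisfies $|g(x)|^2\le\sum|g(k)|^2$. Apply this to $f(\cdot)m_{\delta,n}(\cdot-x)$, where $x$ is at distance at least $Rn$ from $[1,N]$. By (16),
$$|f(x)|^2\le1+NM^2e^{-4n}\le2.$$
So Theorem 3 applies to $f/M$, with $Z=\mathbb Z\setminus\Lambda$, $h=\log(M/2)$ and $|J|=O(N)$.

Write $\chi_Z=\bar\rho+\sigma$, where $\bar\rho$ equals $q$ on the cells of the array and 1 elsewhere. Take $L=CN$ so large that $G$ vanishes on $\mathbb R\setminus[-L,L]$. By (7) and Theorem 6,
$$\Big|\int G\sigma\Big|=\Big|\int G\sigma^\circ\Big|\le C\Delta_L(\sigma)=O_{\mathbb P}(\sqrt N),$$
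uniformly in $G$. Thus
$$\log M\le\int G(\beta-\bar\rho)\,dx+O_{\mathbb P}(\sqrt N).$$

If $\beta=q$, the integral is nonpositive, as required for (b). If $\beta>q$, center the extension $\mu$ of the profile (14) on the array and dilate it by $N/(2d)$. The result is at most $\bar\rho$. Since $0\le\varphi\le\varphi(0)$, formulas (7) and (15) bound the integral by
$$N\varphi(0)/(2d)=Np\,\gamma((\beta-q)/p),$$
as required for (a).

**Upper bounds for $\varepsilon_N$.** We use two standard facts. First, if a law $\mathbb P'$ has relative entropy $\mathcal H$ with respect to $\mathbb P$, then every event $\mathcal T$ satisfies
$$\log\mathbb P(\mathcal T)\ge-(\mathcal H+1)/\mathbb P'(\mathcal T).\tag{18}$$
Second, call a failed element $k\in\{1,\dots,N\}$ *pivotal at level $x$* if $\varepsilon(\Lambda\cup\{k\})\le x<\varepsilon(\Lambda)$. The event $\{\varepsilon_N\le x\}$ is increasing in $\Lambda$. Conditioning on all elements but one, and summing, gives
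$$\mathbb E\,\#\{\text{pivotal elements}\}=p^{-1}\operatorname{Cov}(1_{\varepsilon_N\le x},|\Lambda|)\le C\sqrt N.\tag{19}$$

*Case (c).* This construction works for every $\beta<q$. Put
$$\rho_*(x)=\frac q{q+pe^{\kappa G_0(x)}}.\tag{20}$$
The substitution $x=1/\cosh t$ and (3) show that this profile has band $\beta$. The equality cases of (9) and Theorem 4 give
$$\int H(\rho_*)=\kappa\int G_0(\beta-\rho_*)>0.$$
For small $\tau>0$, take $\rho=\rho_*1_{|x|>\tau}$, whose band is $b<\beta$, and put $I=\int_{-1}^1H(\rho)$. By (13), $\varphi(0)/I\to1/\kappa$ as $\tau\to0$.

In the window $(-L,L)$, let $\mathcal T$ be the event that there are no failures in $[-\tau L,\tau L]$ and that $\Delta_L(\chi_F-\rho(\cdot/L))\le L^{2/3}$. Under the law $\mathbb P'$ in which $k$ fails independently with probability $\rho(k/L)$, Theorem 6 gives $\mathbb P'(\mathcal T)\to1$. The relative entropy is $LI+o(L)$. So (18) gives $\mathbb P(\mathcal T)\ge e^{-LI-o(L)}$.

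On $\mathcal T$, apply Theorem 8 with $Z=F\cap(-L,L)$. The weights $f(k)$ have one sign for $|k|\le\tau L$. The other weights are exponentially smaller than $|f(0)|$, because $\varphi(\tau)<\varphi(0)$. Thus
$$|P_f(0)|\ge e^{L\varphi(0)-o(L)},\qquad\|P_f\|\le1.$$

Take $L=(1-\tau)I^{-1}\log N+O(1)$. The array contains $\lfloor N/(2L)\rfloor$ disjoint windows. With probability tending to 1, the translate of $\mathcal T$ occurs in one of them. Then
$$\log(1/\varepsilon_N)\ge(1-\tau-o(1))\,\varphi(0)I^{-1}\log N.$$
Letting $\tau\to0$ proves (c).

*Case (a).* Here the weights from Theorem 8 change sign at every failure, so their sum might cancel. We show that cancellation would force too many elements to be pivotal.

Center the array at the origin, to within $\frac12$. Use the profile (14) and the least half-integer $L\ge N/(2d)+1$. Put
$$h=L\varphi(0)=Np\,\gamma((\beta-q)/p)+O(1).$$
Let $Z$ consist of the integers of $(-L,L)$ outside $\Lambda$. By Theorem 6, with probability tending to 1 we have $\Delta_L(\chi_Z-\rho(\cdot/L))\le N^{2/3}$. Assume this holds.

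Fix $\eta>0$. Let $\varphi^+$ be the potential of the profile $\rho^+=\rho\,1_{|x|>\tau}$, and put $h^+=L\varphi^+(0)$. Fix $\tau<d$ so small that $h^+$ and $L\varphi(\tau)$ both exceed $h-\eta N$. Let $J$ be the set of integers in $[-\tau L,\tau L]$.

For $k\in J\setminus\Lambda$, Theorem 8(iii) gives a pattern $R_k$ on $\Lambda\cup\{k\}$ with weight 1 at $k$ and $\|R_k\|\le e^{-h+2\eta N}$. Define
$$B=\{k\in J\setminus\Lambda:|R_k(0)|\ge e^{-\eta N}\},\qquad x=e^{-h+3\eta N}.$$
Each $k\in B$ satisfies $\varepsilon(\Lambda\cup\{k\})\le x$.

Suppose that $|B|\le N^{3/5}$. Apply Theorem 8 to $\rho^+$ and the multiset consisting of $Z\setminus J$ and two copies of $B$. By (12), we may take $D=N^{3/4}$. We obtain a pattern $P^+$ on $\Lambda\cup(J\setminus B)$ with $\|P^+\|\le1$ and weights $|w_k^+|\le e^{h^++o(N)}$.

The zeros in $J$ are double, so the nonzero weights in $J$ have one sign. Some $k\notin B$ has $|k|\le N^{3/5}$, and its weight has modulus $e^{h^+-o(N)}$. The weights outside $J$ are exponentially smaller. Therefore $|P^+(0)|\ge e^{h^+-o(N)}$. Now
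$$P=P^+-\sum_{k\in J\setminus(\Lambda\cup B)}w_k^+R_k$$
is a pattern on $\Lambda$. The definition of $B$ gives $P(0)=(1+o(1))P^+(0)$. Hence, for large $N$,
$$\varepsilon_N\le e^{-h^++o(N)}+e^{-h+2\eta N+o(N)}\le x.$$

Consequently, if $\varepsilon_N>x$, there are more than $N^{3/5}$ pivotal elements. By (19), this has probability $O(N^{-1/10})$. Since $\eta$ is arbitrary, (a) follows.

*Case (b).* Consider a window of $n$ elements, and let $J$ be its middle half. Let $\mathcal T$ be the following event: for each failed $k\in J$ there is a pattern $R_k$, with weight 1 at $k$ and all other weights on survivors in the window, such that $\|R_k\|\le e^{-\sqrt n}$.

Let $\mathbb P'$ have failure probability $q'=q-\lambda/\sqrt n$ in the window. Use (14) with $q'$ in place of $q$ and $1-q'$ in place of $p$. Choose $L$ and $Z$ for this window as in case (a). By Theorem 6, for large $n$ and with $\mathbb P'$-probability at least $\frac12$, Theorem 8 applies with $D=C\sqrt n$, where $C$ is independent of $\lambda$. By (15), $L\varphi(k/L)\ge\lambda\sqrt n$ on $J$.

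Thus $\mathbb P'(\mathcal T)\ge\frac12$ for a sufficiently large fixed $\lambda$. The relative entropy $nH(q')$ is bounded, so (18) gives $\mathbb P(\mathcal T)\ge c_0>0$ for all large $n$.

Now take $r$ disjoint windows in the array, with $r$ fixed and $n=\lfloor N/r\rfloor$. With probability at least $1-(1-c_0)^r$, one of them satisfies $\mathcal T$. In that window put
$$B=\{k\in J\setminus\Lambda:|R_k(0)|\ge\tfrac12\},\qquad x=4e^{-\sqrt n}.$$
Repairing any $k\in B$ gives a level at most $x$.

If $|B|\le c|J|$, take the pattern of Theorem 9 and subtract $w_kR_k$ for each failed $k\in J\setminus B$. The result is a pattern on $\Lambda$ with norm at most $2e^{-\sqrt n}$ and modulus at least $\frac12$ at $\theta=0$. So $\varepsilon_N\le x$.

Hence, on this event, $\varepsilon_N>x$ forces more than $c|J|$ pivotal elements, which has probability $o(1)$ by (19). We conclude that
$$\limsup_{N\to\infty}\mathbb P\big(\varepsilon_N>4e^{-\sqrt{\lfloor N/r\rfloor}}\big)\le(1-c_0)^r.$$
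Since $r$ is arbitrary, (b) follows.

*Case (d).* Suppose that $1/\varepsilon_N\le\eta\sqrt N$, where $\eta>0$ is a small constant. By the Hahn–Banach theorem there is a complex measure $\nu$ on $S$, of total variation at most $\eta\sqrt N$, such that $u_k=\int e_k\,d\nu$ equals 1 on $\Lambda$.

The set $B=\{1\le k\le N:\operatorname{Re}u_k\le\frac12\}$ has more than $cN$ elements when $N$ is large. Otherwise the pattern of Theorem 9 would give $\frac12\le\operatorname{Re}\int P\,d\nu\le\eta\sqrt Ne^{-cN}$.

Take $8N$ equally spaced angles $\theta$ and the phases $\zeta\in\{\pm1,\pm i\}$. Bernstein's inequality gives $\max|P|\le3\max_{\theta,\zeta}\operatorname{Re}\,\zeta P(\theta)$ for every pattern on $\{1,\dots,N\}$. By separation, $(u_k)_{k=1}^N$ lies in the convex hull of the $32N$ vectors $3\eta\sqrt N(\zeta e^{ik\theta})_{k=1}^N$.

Average $m=\lceil\eta N\rceil$ independent samples from this convex combination. The mean squared error is at most $9\eta N$, so some such average $v$ satisfies $\sum|v_k-u_k|^2\le9\eta N$. Then $|v_k-u_k|<\frac14$ for all but $144\eta N$ indices. For small $\eta$, the set $B_v=\{k:\operatorname{Re}v_k<\frac34\}$ therefore satisfies
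$$|B_v|\ge cN/2,\qquad|B_v\cap\Lambda|\le144\eta N\le p|B_v|/2.$$

For a fixed $v$, Chernoff's bound gives this probability at most $e^{-c'N}$, with $c'$ independent of $\eta$. There are at most $\binom{32N+m}m=e^{O(\eta\log(1/\eta))N}$ possible averages. For small $\eta$ the union bound tends to zero. This proves (d) and finishes the proof of Theorem 1. ∎

**Proof of Theorem 2.** Let $F_N$ be the set of retained rows, and let $F$ now denote its $N$-periodic extension. Up to a unimodular factor, a combination of the columns is a function $f$ of band $\beta$ with $|f|$ periodic. The number $s_N^2$ is the minimum of
$$\sum_{j\in F_N}|f(j)|^2\Big/\sum_{k=1}^N|f(k)|^2.$$

Fix $0<s<\kappa'<\kappa(\beta+\delta)$ and put $h=\lceil s^{-1}\log N\rceil$. The events in Theorem 5(i), with $A=0$, involve only $O(\log N)$ consecutive positions, so their probability bounds still apply. By a union bound over one period, with probability tending to 1 there is no $h$-peak for the band $\beta+\delta$.

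In that case $\sup_{\mathbb R}|g|\le e^h\sup_F|g|$ for every $g$ of this band that tends to zero at $\pm\infty$. So (17) holds with $e^h$ in place of $X_k$. Summing over a period gives $s_N\ge ce^{-h}$. Let $\delta\to0$ and $s\to\kappa$.

For the reverse inequality, take the function $f$ constructed in case (c). Its band is $b<\beta$, so $\sum_jf(x+jN)$ is a trigonometric polynomial with at most $bN+1\le\lfloor\beta N\rfloor$ consecutive frequencies. By Theorem 8(ii), the moduli of its values on $F_N$ sum to at most 1. Its modulus at the center of the window is at least $e^{L\varphi(0)-o(L)}-1$. Let $\tau\to0$ as before. ∎

## V. Examples

**Example 1.** Let $q=\frac12$. The integral (3) equals $\frac12-\frac1\pi$ for $\kappa=2$ and $\frac12-\frac{\log2}\pi$ for $\kappa=1$. Table 1 lists some resulting levels.

| $\beta$ | optimal level |
|---|---|
| below $\frac12-\frac1\pi\approx0.182$ | order $N^{-1/2}$ |
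| $\frac12-\frac{\log2}\pi\approx0.279$ | $N^{-1+o(1)}$ |
| $\frac12$ | logarithm of order $-\sqrt N$ |
| $\frac34$ | $(1+\sqrt2)^{-N/2+o(N)}$ |

*Table 1. Optimal sidelobe levels for failure probability $\frac12$.*

In the second row, placing Dolph's weights on the longest run of survivors gives only the exponent $\gamma(\beta)/\log2\approx0.65$. The optimal exponent 1 comes from stretches whose failures thin out toward the center according to (20).

**Example 2.** Suppose that exactly the even-numbered elements fail. Every pattern then has $P(\pi)=-P(0)$, so $\varepsilon=1$ for every $\beta$. Thus Theorem 1(a) does not follow from the density of failures alone. The pivotal count (19) is the step that excludes this kind of cancellation.

**Example 3.** In the large example of [1], the failed fraction is $4/49\approx0.082$, for which $\beta_*\approx0.023$. With the abscissa read in units of $\pi$, that example has $\beta\approx0.054$. Its parameters lie in the range of case (c), although our asymptotic results give no estimate at $N=49$.

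## VI. Concluding remarks

The results concern fixed $\beta$ and $q$. If the main lobe narrows as $N$ grows, the level can only increase, so the lower bound of order $N^{-1/2}$ in case (d) remains valid. With a narrow beam and a fixed failure probability, no choice of weights can improve on that order.

Problem (1) constrains the main lobe only through $P(0)=1$ and places no bounds on the weights. Additional constraints, such as those allowed in [1], preserve our lower bounds but may exclude our constructions. We have not identified a limit law in case (b) or a limiting constant in case (d).
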